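# An Accelerated Hamiltonian-Based Algorithm for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns free-endpoint optimal control problems with an arbitrary compact control set and no convexity assumptions. The Hamiltonian-based algorithm of Hale, Wardi, Jaleel and Egerstedt reduces the residual of the Maximum Principle to $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. We give an algorithm, also in the space of relaxed controls, that needs $O(\varepsilon^{-8/5})$ iterations when the dynamics and the cost have Lipschitz second derivatives in the state. The exponent tends to $3/2$ as the smoothness increases, and it equals $3/2$ for switched-mode systems and other problems with separable data. Each iteration uses a fixed number of integrations and pointwise operations, all assumed exact, including at most one pointwise minimization of the Hamiltonian. We also construct uniformly smooth families of switched-mode problems on which the earlier algorithm, with exact Hamiltonian minimizers, has an exponent arbitrarily close to $2$.

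## 1. Introduction

Let a system evolve according to
$$\dot x=f(x,u),\qquad x(0)=x_0, \tag{1}$$
where $x(t)\in R^n$ and $u(t)$ lies in a compact metric space $U$. The final time is normalized to $1$ and the final state is free. The problem is to minimize
$$J=\int_0^1L(x,u)\,dt. \tag{2}$$
We work under the following hypothesis.

**Assumption 1.1.** (1). For some integer $s\ge1$, the functions $f$, $L$ and their $x$-derivatives up to order $s+1$ are continuous on $R^n\times U$. The derivatives of order $s+1$ are locally Lipschitz in $x$, uniformly in $u$. (2). There is $K$ such that $|f(x,u)|\le K(1+|x|)$ on $R^n\times U$.

We call the problem *separable* if, in addition,
$$f(x,u)=\sum_{i=1}^{n_g}g_i(u)f_i(x),\qquad L(x,u)=\sum_{i=1}^{n_g}g_i(u)L_i(x), \tag{3}$$
where the $g_i$ are continuous scalar functions and $f_i,L_i$ have locally Lipschitz second derivatives. Switched-mode systems, where $U$ is finite, are separable. So are control-affine systems with costs of the form $L_1(x)+g(u)$.

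Hale, Wardi, Jaleel and Egerstedt [1] measure the failure of the Maximum Principle at a relaxed control $\mu$ by an optimality function $\theta(\mu)\le0$. Their algorithm takes an Armijo step towards a pointwise minimizer of the Hamiltonian, and their main result (Proposition 3.4 in [1]) is that $\theta(\mu_k)\to0$. Its proof shows that some iterate has $|\theta|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations. We improve this as follows.

- Under Assumption 1.1, a corrected Hamiltonian step reaches $|\theta|\le\varepsilon$ in $O(\varepsilon^{-\chi})$ iterations, where $\chi=\frac32+\frac1{8s+2}\le\frac85$.
- For separable problems the same holds with $\chi=\frac32$.
- The improvement cannot be obtained by a sharper analysis of the algorithm in [1]. For each exponent below $2$ there is a uniformly smooth family of switched-mode problems, of fixed dimension, on which that algorithm is slower than this exponent allows.

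With $s=1$, Assumption 1.1 asks of $L$ the smoothness in $x$ that [1] asks of $f$. This is one derivative more than [1] assumes for $L$, and we claim no improvement without it. On the other hand, we do not need Lipschitz continuity in $u$. As in [1], integrations and pointwise operations are treated as exact. Our constants depend on the dimension.

Descent by minimization of the Hamiltonian has a long history; see Mayne and Polak [2]. Later convergence results include [3] for relaxed controls and [4] for an elliptic problem. The method of [1] is a conditional gradient method, and $O(\varepsilon^{-2})$ is the standard bound for such methods on nonconvex problems [5]. Faster rates for these and related methods are known under convexity or growth conditions; see for example [6, 7].

In finite dimensions, the exponent $3/2$ was obtained by cubic regularization [8]. Its extension to convex constraints [9] requires, at each step, an approximately stationary point of a nonconvex model over the feasible set. In our setting that is again a nonconvex constrained control problem. The closest results to ours are the barrier methods of Haeser, Liu and Ye [10] and of Dvurechensky and Staudigl [11], which attain $3/2$ with tractable steps. They need an explicit barrier for the feasible set. Moreover, their bounds for the gap corresponding to $|\theta|$ grow with the barrier parameter, and hence with the size of a time grid. We know of no earlier exponent below $2$, with a fixed number of integrations per iteration, for either of the two problem classes above.

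The idea is the following. A step towards the minimizer of the Hamiltonian must be short because it displaces the trajectory. We cancel most of the displacement by reweighting the control values already in use. A Newton step makes this reweighting nearly free, and a barrier rewards the insertion of values whose effect is hard to cancel. The barrier comes from Lewis's determinant maximization [12], which Lee and Sidford [13] used for barriers in linear programming.

Section 2 collects known facts. Section 3 defines and analyzes the algorithm, Section 4 gives the lower bound for the algorithm of [1], and Section 5 concludes the paper.

**Notation:** For a function $g$ on $U$ and a signed measure $\rho$ we write $g(\rho)=\int_Ug\,d\rho$. The variation measure of $\rho$ is $|\rho|$, and $\delta_u$ is the Dirac measure at $u$. Integrals with no indicated measure are over $t\in[0,1]$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are norms in time. The letter $C$ and the symbol $O(\cdot)$ stand for constants depending only on $n,s,n_g,K,|x_0|$ and the local bounds and Lipschitz constants of the data. They never depend on the controls or on the parameters $\Lambda,\gamma$ introduced below.

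## 2. Review of Established Results

### 2.1. Relaxed Control

A relaxed control $\mu$ is a measurable map from $[0,1]$ to the probability measures on $U$; see [14]. Put $z=(x,p)$ and
$$H(z,u)=p\cdot f(x,u)+L(x,u),\qquad F=\nabla_zH=(H_x,f).$$
The state and costate $z_\mu=(x_\mu,p_\mu)$ solve
$$\dot x=f(x,\mu),\quad x(0)=x_0,\qquad -\dot p=H_x(z,\mu),\quad p(1)=0, \tag{4}$$
and $J(\mu)=\int L(x_\mu,\mu)$. By Gronwall's inequality all the points $z_\mu(t)$ lie in a fixed closed ball $Z$, and $|J|\le C$.

For relaxed controls $\mu$ and $\nu=\mu+\rho$, one has [1, Eq. (13)]
$$\frac{d}{d\lambda}J(\mu+\lambda\rho)=\int H(z_{\mu+\lambda\rho},\rho),\qquad0\le\lambda\le1. \tag{5}$$
This needs no regularity in $u$. Indeed, with $y=x_\nu-x_\mu$, integration by parts gives
$$J(\nu)-J(\mu)=\int\big(H(x_\nu,p_\mu,\nu)-H(z_\mu,\mu)-H_x(z_\mu,\mu)\cdot y\big).$$
If $\rho$ is replaced by $\lambda\rho$, then $\|y\|_\infty=O(\lambda)$, and the right-hand side is $\lambda\int H(z_\mu,\rho)+O(\lambda^2)$. Applying this at each point of the segment proves (5).

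### 2.2. The Optimality Function

The optimality function of [1] is
$$\theta(\mu)=\int\Big(\min_{u\in U}H(z_\mu,u)-H(z_\mu,\mu)\Big). \tag{6}$$
It vanishes exactly when $\mu$ satisfies the Maximum Principle. A pointwise minimizer $u^\star(t)$ can be chosen measurably [15, Ch. 8]. The same applies to the pointwise maximizers and eigenbases used below.

With the direction $\rho=\delta_{u^\star}-\mu$ and constants $\alpha,\beta,\eta\in(0,1)$, the algorithm of [1] moves to $\mu+\lambda\rho$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ such that
$$J(\mu+\lambda\rho)-J(\mu)\le\alpha\eta\lambda\,\theta(\mu). \tag{7}$$
The guaranteed decrease is of order $\theta(\mu)^2$, which accounts for the exponent $2$.

## 3. Accelerated Hamiltonian-based Algorithm

We treat the general and the separable case together. Fix $\Lambda\ge1$ and a tolerance $\varepsilon\in(0,1]$. For $0<\gamma\le\Lambda^{-16}$ put $\kappa=\Lambda^{-4}\sqrt\gamma$. Let $\ell=\kappa^{1/s}$ in the general case and $\ell=1$ in the separable case, and define
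$$r=\kappa\ell,\qquad R=\gamma\ell,\qquad\sigma=R^2,\qquad\tau=\gamma R,\qquad G=\tau R. \tag{8}$$
We take the largest $\gamma\le\Lambda^{-16}$ for which $\Lambda^4\tau\le\varepsilon$. The trajectory will move by $O(R)$ in an iteration, $\sigma$ will be the weight of the barrier, and $G$ will be the guaranteed descent. Direct substitution gives
$$\frac{R^2}{\ell}=\tau,\qquad G=\gamma R^2,\qquad\sigma\le\tau\le\sqrt G\le R\le\Lambda^{-4}r,\qquad\frac{\Lambda^4Gr}{\sigma}=\sqrt G. \tag{9}$$

We describe the effect of a control value by a vector $\Xi(z,u)\in R^N$, where $N$ does not depend on $\varepsilon$. In the general and the separable case, respectively,
$$\Xi=\Big(1,\Big(\frac{\ell^{|\iota|}}{\iota!}\,\partial_z^\iota F(z,u)\Big)_{|\iota|\le s}\Big),\qquad\Xi=\big(1,g_1(u),\dots,g_{n_g}(u)\big), \tag{10}$$
where $\iota$ is a multi-index. Thus $1\le|\Xi|\le C$ on $Z\times U$. For a signed measure $\rho$ on $U$ define
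$$[\rho]_z=|\Xi(z,\rho)|+r\,|\rho|(U).$$

**Proposition 3.1.** *Let $z,z'\in Z$ and $d=(z'-z)/\ell$, with $|d|\le1$. For every signed measure $\rho$,*
$$|F(z',\rho)|+\ell\,|F_z(z',\rho)|\le C[\rho]_z. \tag{11}$$
*Moreover, there is a matrix $T$, independent of $u$, with $\det T=1$ and $\|T^{-1}-I\|\le C|d|$, such that*
$$\Xi(z',u)=T\,\Xi(z,u)+O(r|d|). \tag{12}$$

*Proof.* In the separable case $F(z',\rho)$ and $F_z(z',\rho)$ are bounded linear functions of $\Xi(z,\rho)$, and $T=I$.

In the general case $r=\ell^{s+1}$. Apart from its first entry, $\Xi(z,u)$ lists the coefficients of the Taylor polynomial $P$ of degree $s$ of $d\mapsto F(z+\ell d,u)$. By Taylor's theorem,
$$\ell^{|\iota|}\partial_z^\iota F(z',u)=\partial^\iota P(d)+O(r|d|),\qquad|\iota|\le s.$$
Integrating the cases $|\iota|\le1$ against $\rho$ gives (11). For (12), let $T$ fix the first entry and act on the others by $P\mapsto P(\cdot+d)$. This map is triangular with unit diagonal, and its inverse is the shift by $-d$. $\Box$

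Next we linearize (4) at a relaxed control $\mu$. For $\xi=(\xi^1,\xi^2)\in L^1([0,1];R^{2n})$, let $S\xi=(y,q)$ solve
$$\dot y=f_xy+\xi^2,\quad y(0)=0,\qquad-\dot q=H_{xx}y+f_x^\top q+\xi^1,\quad q(1)=0, \tag{13}$$
with coefficients evaluated at $(z_\mu,\mu)$. Applying Gronwall's inequality first to $y$ and then to $q$ gives $\|S\xi\|_\infty\le C\|\xi\|_1$.

**Proposition 3.2.** *Let $\mu$ and $\nu=\mu+\rho$ be relaxed controls, and put $z=z_\mu$ and $\xi=F(z,\rho)$. Then*
$$\|z_\nu-z\|_\infty\le C\|\xi\|_1,\qquad J(\nu)-J(\mu)=\int H(z,\rho)+O(\|\xi\|_1^2). \tag{14}$$
*If $\int[\rho]_z=O(R)$ and $\Lambda$ is large enough, then*
$$\|z_\nu-z-S\xi\|_\infty\le C\tau,\qquad J(\nu)-J(\mu)=\int\Big(H(z,\rho)+\tfrac12\xi\cdot S\xi\Big)+O(G). \tag{15}$$

*Proof.* We have $F(z_\nu,\nu)-F(z,\mu)=F(z_\nu,\nu)-F(z,\nu)+\xi$. Gronwall's inequality, for the state and then for the costate, yields the first part of (14). With $z_\lambda=z_{\mu+\lambda\rho}$,
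$$H(z_\lambda,\rho)=H(z,\rho)+\xi\cdot(z_\lambda-z)+O(|z_\lambda-z|^2),$$
and (5) yields the second part.

Under the additional hypothesis, (11) gives $\|\xi\|_1\le CR$. Hence $\|z_\lambda-z\|_\infty\le CR=C\gamma\ell\le\ell$ for large $\Lambda$. By (11) and the Lipschitz continuity of $F_z$,
$$F(z_\nu,\nu)-F(z,\mu)=F_z(z,\mu)(z_\nu-z)+\xi+O\big(R^2+[\rho]_zR/\ell\big).$$
The remainder has $L^1$ norm $O(R^2/\ell)=O(\tau)$, which proves the first part of (15). Applied to $\lambda\rho$, it gives $z_\lambda-z=\lambda S\xi+O(\tau)$. Using (11) again,
$$H(z_\lambda,\rho)=H(z,\rho)+\lambda\,\xi\cdot S\xi+O\big(\tau|\xi|+[\rho]_zR^2/\ell\big).$$
This remainder has integral $O(\tau R)=O(G)$, and (5) completes the proof. $\Box$

We now define the barrier. For $z\in Z$ and a probability measure $\mu$ on $U$, let
$$B(z,\mu)=\max_{A\ {\rm invertible}}\Big\{\log|\det A|-\int_U|A\,\Xi(z,u)|\,d\mu-r\sum_{j=1}^N|Ae_j|\Big\}, \tag{16}$$
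where $e_1,\dots,e_N$ is the standard basis. By Hadamard's inequality the expression in braces is at most $\sum_j(\log|Ae_j|-r|Ae_j|)$. It therefore tends to $-\infty$ as $\|A\|\to\infty$. It also does so as $\det A\to0$, so the maximum is attained.

The expression depends only on $A^\top A$, and it is strictly concave on the symmetric positive-definite matrices. From now on $A$ denotes the unique maximizer among these. Put
$$a(u)=|A\Xi(z,u)|,\qquad v(u)=\frac{A\Xi(z,u)}{a(u)},\qquad v_j=\frac{Ae_j}{|Ae_j|}.$$
Differentiating along $(I+\lambda X)A$, for arbitrary $X$, gives Lewis's identity
$$\int_Ua\,vv^\top d\mu+r\sum_j|Ae_j|\,v_jv_j^\top=I. \tag{17}$$
For $h\in R^N$ and $u\in U$ define two signed measures of total mass zero,
$$Dh=\big(h\cdot(v-v(\mu))\big)\,\mu,\qquad\Delta_u=\delta_u-\mu-D\big(A\Xi(z,u)\big). \tag{18}$$
The first is a reweighting of $\mu$, and $|Dh|\le2|h|\mu$. The second is the direction used in [1], corrected by a reweighting.

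**Proposition 3.3.** *The following statements hold.*

*(a) $-C\le B\le N\log(1/r)$, $\ a(\mu)\le N$, $\ \|A\|\le N/r$ and $\|A^{-1}\|\le C$. In particular $1/C\le a(u)\le C/r$ on $U$.*

*(b) $[Dh]_z\le C|A^{-1}h|$ and $[\Delta_u]_z\le Cr\,a(u)$.*

*(c) If $\rho(U)=0$ and $\rho\ge-\mu/2$, then $B(z,\mu+\rho)\le B(z,\mu)-a(\rho)+a(|\rho|)^2$.*

*(d) If $z'\in Z$ and $|z'-z|\le\ell$, then $|B(z',\mu)-B(z,\mu)|\le C|z'-z|/\ell$.*

*Proof.* (a) The bounds on $B$ follow by testing the identity matrix in (16) and from Hadamard's inequality. The trace of (17) reads $a(\mu)+r\sum_j|Ae_j|=N$, which bounds $a(\mu)$ and $\|A\|$. Applying (17) to $h$ and multiplying by $A^{-1}$ gives
$$A^{-1}h=\int_U(h\cdot v)\,\Xi\,d\mu+O(r|h|). \tag{19}$$
Hence $\|A^{-1}\|\le C$.

(b) The first entry of $\Xi$ is $1$, so (19) gives $h\cdot v(\mu)=e_1\cdot A^{-1}h+O(r|h|)$. Therefore
$$\Xi(z,Dh)=A^{-1}h-(e_1\cdot A^{-1}h)\,\Xi(z,\mu)+O(r|h|).$$
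Since $r|h|\le N|A^{-1}h|$, the first bound follows. For $h=A\Xi(z,u)$ the right-hand side equals $\Xi(z,u)-\Xi(z,\mu)+O(ra(u))$. Thus $\Xi(z,\Delta_u)=O(ra(u))$. Also $|\Delta_u|(U)\le2+2a(u)\le Ca(u)$.

(c) Let $X=\int_Ua\,vv^\top d\rho$. By (17), $X\succeq-I/2$. Write an arbitrary invertible matrix as $VYA$, with $V$ orthogonal and $Y$ positive definite. For $w\ne0$ we have $|Yw|\ge w^\top Yw/|w|$. By (17), the expression in (16) for the measure $\mu+\rho$ and the matrix $VYA$ is therefore at most
$$\log\det A+\log\det Y-{\rm tr}\big(Y(I+X)\big)\le\log\det A-N-\log\det(I+X).$$
Here $\log\det A-N=B(z,\mu)$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have
$$-\log\det(I+X)\le-{\rm tr}\,X+{\rm tr}\,X^2.$$
Finally, ${\rm tr}\,X=a(\rho)$, and the Frobenius norm of $X$ is at most $a(|\rho|)$.

(d) Test the matrix $AT^{-1}$ in the definition of $B(z',\mu)$, with $T$ from Proposition 3.1. The determinant is unchanged, and the other terms change by $O(r\|A\||d|)=O(|d|)$. Hence $B(z',\mu)\ge B(z,\mu)-C|d|$. Now exchange $z$ and $z'$. $\Box$

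The last ingredient is a Newton step among the reweightings. Let $\mu$ be a relaxed control and $z=z_\mu$, and form $A,a,D$ at $(z(t),\mu(t))$ for every $t$. Define a vector $b(t)$ and a matrix $E(t)$ by
$$b\cdot h=H(z,Dh)-\sigma a(Dh),\qquad Eh=F(z,Dh).$$
By (11) and Proposition 3.3(b),
$$|Eh|\le C|A^{-1}h|. \tag{20}$$
Let $w_j(t)$ be the eigenvalues of $A(t)^{-1}$. From here on, the coordinates $h_j$ and $b_j$ refer to a corresponding orthonormal eigenbasis. Let $\Omega(t)$ be diagonal in this basis with entries $\omega_j$, where
$$\omega_j=\sigma+Rw_j+\gamma w_j^2+|b_j|,\qquad\|h\|_\Omega^2=\int\sum_j\omega_jh_j^2. \tag{21}$$
The use of $|b_j|$ in the weights is borrowed from affine-scaling methods [16]. The Newton equation is
$$b+E^\top S(Eh)+2\Lambda\Omega h=0. \tag{22}$$

**Proposition 3.4.** *From $n+1$ linear initial value problems in $R^{2n}$ one can compute a bounded function $h^\circ$ such that*
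$$\int\Big(b\cdot h^\circ+\tfrac12Eh^\circ\cdot S(Eh^\circ)\Big)\le-\Lambda\|h^\circ\|_\Omega^2, \tag{23}$$
*and either $\|h^\circ\|_\Omega^2=G$ (a long step), or $\|h^\circ\|_\Omega^2<G$ and $h^\circ$ solves (22) (a short step).*

*Proof.* Put $\zeta=(y,q)$, and substitute $\xi=Eh$ with $h=-(2\Lambda\Omega)^{-1}(b+E^\top\zeta)$ into (13). This gives a linear differential equation for $\zeta$ with bounded coefficients. With $y(0)=0$, the value $q(1)$ is an affine function of $q(0)$, which $n+1$ integrations determine. If its linear part is invertible, we obtain a solution $h$ of (22). Otherwise we obtain a solution $h$ of the homogeneous version of (22), with the same $\Omega$, and $h\neq0$ because $S(Eh)=\zeta\ne0$.

Let $Q(h)=\int Eh\cdot S(Eh)+2\Lambda\|h\|_\Omega^2$, so that (23) reads $\int b\cdot h^\circ+\frac12Q(h^\circ)\le0$. In the first case above $\int b\cdot h=-Q(h)$, and in the second case $Q(h)=0$.

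If $h=0$, take $h^\circ=0$. If $h\ne0$ and $Q(h)\le0$, take $h^\circ=\pm\sqrt G\,h/\|h\|_\Omega$, with the sign for which $\int b\cdot h^\circ\le0$. If $Q(h)>0$, take $h^\circ=ch$ with $c=\min\{1,\sqrt G/\|h\|_\Omega\}$. Then $\int b\cdot h^\circ+\frac12Q(h^\circ)=(c^2/2-c)Q(h)\le0$. $\Box$

**Algorithm 3.5.** Given a relaxed control $\mu$, perform the following steps.

*Step 1:* Compute $z=z_\mu$, and $A,b,E,\Omega$ at each time.

*Step 2:* Compute $h^\circ$ by Proposition 3.4. Obtain $\hat h$ by projecting each $h_j^\circ(t)$ onto $[-c_0,c_0]$, where $c_0=1/(8\sqrt N)$. Put $\nu=\mu+D\hat h$. If the step is long, set $\mu_{\rm next}=\nu$ and end the iteration.

*Step 3:* Compute $z_\nu$ and a pointwise minimizer $u^\star(t)$ of $H(z_\nu(t),\cdot)$. If $|\theta(\nu)|\le\varepsilon$, output $\nu$ and stop.

*Step 4:* With $a^\star=a(u^\star)$, set
$$\lambda=\frac{\Lambda^4G}{|\theta(\nu)|+\sigma\int a^\star},\qquad\mu_{\rm next}=\nu+\lambda\Delta_{u^\star}. \tag{24}$$

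We add three remarks.

1). The objects $a$, $D$ and $\Delta$ are formed once, at $(z_\mu,\mu)$. They are not recomputed at $\nu$.

2). Since $|\hat h|\le1/8$, we have $|D\hat h|\le\mu/4$. Thus $\nu$ is always a relaxed control.

3). The barrier is finite at every probability measure, so the initial guess may be an ordinary control.

The main result is the following.

**Proposition 3.6.** *Let Assumption 1.1 hold. Put $\chi=\frac32+\frac1{8s+2}$ in the general case and $\chi=\frac32$ in the separable case. There is a constant $\Lambda_0$, depending on the same quantities as $C$, with the following property. For every $\Lambda\ge\Lambda_0$, every $\varepsilon\in(0,1]$ and every initial relaxed control $\mu_0$, repeated application of Algorithm 3.5 is well defined and stops within $C_\Lambda\varepsilon^{-\chi}$ iterations. Its output satisfies*
$$|\theta(\nu)|\le\varepsilon,\qquad J(\nu)\le J(\mu_0)+C\varepsilon\log(2/\varepsilon).$$
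*Here $C_\Lambda$ may depend on $\Lambda$ as well.*

*If the algorithm is restarted from its outputs with $\varepsilon=1,\frac12,\frac14,\dots$, and $\nu_k$ is the latest output after $k$ iterations in total (or $\mu_0$ if there is none), then*
$$|\theta(\nu_k)|\le C_\Lambda k^{-1/\chi}.$$
*In particular the rate is at least $k^{-5/8}$ in general, and $k^{-2/3}$ for separable problems.*

We prove this by showing that each iteration decreases the potential
$$\Phi(\mu)=J(\mu)+\sigma\int B(z_\mu,\mu)$$
by at least $G$. Throughout, $\Lambda$ is large enough that $CR\le\ell$ for each constant $C$ that occurs. Suppose that a relaxed control $\mu'=\mu+\rho$ satisfies
$$\rho\ge-\mu/2,\qquad\|z_{\mu'}-z\|_\infty\le CR,\qquad\sigma\int a(|\rho|)^2\le CG. \tag{25}$$
Parts (c) and (d) of Proposition 3.3, together with $\sigma R/\ell=G$, then give
$$\Phi(\mu')-\Phi(\mu)\le J(\mu')-J(\mu)-\sigma\int a(\rho)+CG. \tag{26}$$
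The two lemmas below apply this to Steps 2 and 4.

**Lemma 3.7.** *Let $\zeta=S(Eh^\circ)$. In Step 2,*
$$\|\zeta\|_\infty+\|z_\nu-z\|_\infty\le CR,\qquad\|z_\nu-z-\zeta\|_\infty\le C\tau, \tag{27}$$
$$J(\nu)-J(\mu)-\sigma\int a(D\hat h)\le-\Lambda\|h^\circ\|_\Omega^2+CG, \tag{28}$$
*and $\mu'=\nu$ satisfies (25). For large $\Lambda$, a long step decreases $\Phi$ by at least $G$.*

*Proof.* By (21) and the Cauchy–Schwarz inequality,
$$\int|A^{-1}\hat h|\le\int|A^{-1}h^\circ|\le\sqrt{G/\gamma}=R.$$
Hence $\int[D\hat h]_z$, $\|E\hat h\|_1$ and $\|Eh^\circ\|_1$ are all $O(R)$, and both parts of Proposition 3.2 apply to $\rho=D\hat h$.

The projection satisfies $|h_j^\circ-\hat h_j|\le(h_j^\circ)^2/c_0$. Since $\omega_j\ge Rw_j+|b_j|$, it follows from (20) that
$$\|E(h^\circ-\hat h)\|_1\le C\int\sum_jw_j(h_j^\circ)^2\le\frac{CG}{R}=C\tau,\qquad\int|b\cdot(h^\circ-\hat h)|\le CG.$$
Together with (14) and (15), this proves (27).

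By (15), the left-hand side of (28) equals
$$\int\Big(b\cdot\hat h+\tfrac12E\hat h\cdot S(E\hat h)\Big)+O(G).$$
Replacing $\hat h$ by $h^\circ$ changes this by $O(G+\tau R)=O(G)$, so (23) gives (28).

Finally, $a(|D\hat h|)\le2N|\hat h|$ and $\sigma\int|\hat h|^2\le G$, so (25) holds. For a long step, (26) and (28) give $\Phi(\nu)-\Phi(\mu)\le(C-\Lambda)G$. $\Box$

**Lemma 3.8.** *For large $\Lambda$, Step 4 produces a relaxed control, and $\Phi(\mu_{\rm next})\le\Phi(\mu)-G$.*

*Proof.* Write $\Delta=\Delta_{u^\star}$. Since the algorithm did not stop, $|\theta(\nu)|>\Lambda^4\tau$. From (24), (9) and $a^\star\le C/r$ we obtain
$$\lambda\le R,\qquad\lambda a^\star\le C\Lambda^{-4},\qquad\lambda\sigma\int a^\star\le\Lambda^4G. \tag{29}$$
Consequently
$$\mu_{\rm next}-\mu\ge-\big(\tfrac14+\lambda+2\lambda a^\star\big)\mu\ge-\mu/2$$
for large $\Lambda$. Thus $\mu_{\rm next}$ is a relaxed control.

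We first bound the second-order terms. By (11), Proposition 3.3(b), (29) and (9),
$$\|F(z_\nu,\lambda\Delta)\|_1\le Cr\lambda\int a^\star\le\frac{Cr\Lambda^4G}{\sigma}=C\sqrt G.$$
Equation (14), applied at $\nu$, now gives
$$\|z_{\mu_{\rm next}}-z_\nu\|_\infty\le C\sqrt G\le CR,\qquad J(\mu_{\rm next})-J(\nu)\le\int H(z_\nu,\lambda\Delta)+CG.$$
Furthermore $a(|\Delta|)\le a^\star+N+2Na^\star\le Ca^\star$, so the last two bounds in (29) yield $\sigma\int a(|\lambda\Delta|)^2\le CG$. In view of Lemma 3.7, $\mu'=\mu_{\rm next}$ satisfies (25). Combining (26) and (28) with the above bound on $J$,
$$\Phi(\mu_{\rm next})-\Phi(\mu)\le\mathcal I+CG,\qquad\mathcal I:=\int\big(H(z_\nu,\lambda\Delta)-\sigma a(\lambda\Delta)\big). \tag{30}$$

To estimate $\mathcal I$, put $h=\lambda\big(A\Xi(z,u^\star)-\hat h\big)$. Then
$$\lambda\Delta=\lambda(\delta_{u^\star}-\nu)-Dh,\qquad|h|\le C\lambda a^\star\le1,\qquad|A^{-1}h|\le C\lambda\le CR. \tag{31}$$
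By (6) and (24), the term $\lambda(\delta_{u^\star}-\nu)$ contributes to $\mathcal I$ the amount
$$-\lambda|\theta(\nu)|-\lambda\sigma\int a^\star+\lambda\sigma\int a(\nu)\le-\Lambda^4G+CG,$$
where we used $a(\nu)\le2N$ and $\lambda\sigma\le G$.

For the other term, Taylor's theorem, (11), (20), (27) and Proposition 3.3(b) give, pointwise in time,
$$H(z_\nu,Dh)-\sigma a(Dh)=b\cdot h+\zeta\cdot Eh+O\big(\tau|A^{-1}h|\big).$$
Step 4 is reached only after a short step, so $h^\circ$ solves (22). The right-hand side therefore equals $-2\Lambda\,h\cdot\Omega h^\circ+O(G)$. It follows that
$$\mathcal I\le-\Lambda^4G+2\Lambda\sqrt G\,\|h\|_\Omega+CG. \tag{32}$$

It remains to bound $\|h\|_\Omega$. By (31) and $\sigma=R^2$,
$$\sum_j(\sigma+Rw_j+\gamma w_j^2)h_j^2\le\sigma|h|^2+R|h||A^{-1}h|+\gamma|A^{-1}h|^2\le C\sigma\lambda a^\star+CG.$$
By (29), this has integral at most $C\Lambda^4G$. Next, (22), (20) and (27) imply
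$$|b_j|\le CRw_j+2\Lambda\omega_j|h_j^\circ|.$$
Multiply this by $h_j^2$, and use $h_j^2\le|h_j|$ in the last term. Summing, integrating, and adding the previous estimate, we obtain
$$\|h\|_\Omega^2\le C\Lambda^4G+2\Lambda\sqrt G\,\|h\|_\Omega.$$
Hence $\|h\|_\Omega\le C\Lambda^2\sqrt G$. By (30) and (32),
$$\Phi(\mu_{\rm next})-\Phi(\mu)\le(-\Lambda^4+C\Lambda^3)G,$$
which is at most $-G$ for large $\Lambda$. $\Box$

*Proof of Proposition 3.6.* Since $r\ge R=\sqrt\sigma$, Proposition 3.3(a) gives
$$|\Phi-J|\le C\sigma\big(1+\log(1/\sigma)\big)\le C\varepsilon\log(2/\varepsilon). \tag{33}$$
In particular $|\Phi|\le C$. By Lemmas 3.7 and 3.8, the algorithm stops within $1+C/G$ iterations.

In the separable case $\tau=\gamma^2$ and $G=\gamma^3$. In the general case
$$\tau=\Lambda^{-4/s}\gamma^{(4s+1)/(2s)},\qquad G=\Lambda^{-8/s}\gamma^{(6s+2)/(2s)},$$
and $(6s+2)/(4s+1)=\frac32+\frac1{8s+2}$. In both cases $G/\tau^\chi$ depends only on $\Lambda$ and $s$. By the choice of $\gamma$, either $\tau=\Lambda^{-4}\varepsilon$ or $\gamma=\Lambda^{-16}$. Therefore $1/G\le C_\Lambda\varepsilon^{-\chi}$.

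In the final iteration, (26) and (28) give $\Phi(\nu)\le\Phi(\mu)+CG\le\Phi(\mu_0)+CG$. With (33) and $G\le\varepsilon$, this proves the bound on $J(\nu)$.

Finally, the runs with tolerances $1,\frac12,\dots,2^{-i}$ take at most $C_\Lambda2^{i\chi}$ iterations in total. This proves the bound on $\theta(\nu_k)$. $\Box$

*A note on implementation.* An iteration requires at most two integrations of (4) and the $n+1$ linear integrations of Proposition 3.4. At each time it requires the concave maximization (16), linear algebra in dimension $N$, and at most one minimization of the Hamiltonian. The coefficients of the linear equations depend on $\varepsilon$, and we do not analyze the cost of discretizing them.

The constant $\Lambda_0$ need not be known. Start with $\Lambda=1$. Whenever $\mu_{\rm next}$ is not a relaxed control, or $\Phi$ fails to drop by $G$, discard the iteration and double $\Lambda$. No doubling occurs once $\Lambda\ge\Lambda_0$. Since (33) holds for every $\Lambda\ge1$, each value of $\Lambda$ is used for at most $1+C/G$ iterations. The total is still $O(\varepsilon^{-\chi})$.

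The supports of the measures need not grow either. Suppose that $\mu_0$ is an ordinary control. By Carathéodory's theorem, before each iteration $\mu(t)$ can be replaced by a measure with at most $N+1+N(N+1)/2$ atoms having the same integrals of $\Xi(z,\cdot)$, $L(x,\cdot)$ and $a\,vv^\top$. This leaves $z_\mu$ and $J$ unchanged. The proof of Proposition 3.3(c), with $X=0$, shows that $B$ does not increase. Hence Proposition 3.6 remains valid.

## 4. A Switched-Mode Example

We now show that the algorithm of [1] does not attain these rates. The example is a winding valley, in the spirit of Nesterov's Chebyshev–Rosenbrock function [17].

Fix integers $m\ge3$ and $d\ge1$, and let $U=\{-1,1\}^{d+2}$. Let $\psi_1,\psi_2\ge0$ be smooth functions with integral $1$, supported in $(0,\frac12)$ and $(\frac12,1)$, respectively. The state consists of a clock $\vartheta$ and a vector $y=(y_0,\dots,y_{d+1})$, all initially zero. The dynamics and the cost are
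$$\dot\vartheta=1,\qquad\dot y=\psi_1(\vartheta)u,\qquad L=\psi_2(\vartheta)\phi(y),$$
where, for a parameter $M\ge50$,
$$\phi(y)=K_1y_{d+1}^2+M^{-m}\Big(-y_0+64\sum_{j=1}^d\big(y_j-\tfrac14\sin(My_{j-1})\big)^2\Big). \tag{34}$$

The derivatives of the second term up to order $m$ are bounded on bounded sets, uniformly in $M$. We can therefore fix $K_1\ge4$, independently of $M$, such that
$$w^\top\nabla^2\phi(y)\,w\ge1\quad\text{whenever }|y|_\infty\le1,\ |w|_\infty\le2,\ |w_{d+1}|\ge\tfrac12. \tag{35}$$
These problems are separable, and the constants in Proposition 3.6 do not depend on $M$. Thus Algorithm 3.5 needs $O(\varepsilon^{-3/2})$ iterations, uniformly over the family.

**Proposition 4.1.** *Run the algorithm of [1] from the uniform measure on $U$, using exact pointwise minimizers of the Hamiltonian with ties broken by a fixed ordering of $U$. For $\varepsilon=\frac13M^{-m-d}$, it needs at least $c\,\varepsilon^{-2d/(m+d)}$ iterations to reach $|\theta|\le\varepsilon$. Here $c>0$ depends only on $m,d,\alpha,\beta,\eta$.*

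For every fixed $m$, the exponent $2d/(m+d)$ tends to $2$ as $d$ grows.

*Proof.* Identify a relaxed control with the point $y=y(\frac12)\in[-1,1]^{d+2}$ that it produces. Then $J=\phi(y)$, and the costate of $y$ equals $\nabla\phi(y)$ on $[0,\frac12]$. Consequently
$$|\theta|=\nabla\phi(y)\cdot y+|\nabla\phi(y)|_1.$$
An iteration replaces $y$ by $y+\lambda(u^\star-y)$ for a vertex $u^\star\in U$. The first iterate is $0$.

All iterates have $\phi\le0$. In the cube, this inequality implies
$$y_0\ge0,\qquad|y_{d+1}|\le\tfrac12,\qquad\big|y_j-\tfrac14\sin(My_{j-1})\big|\le\tfrac18\quad(1\le j\le d). \tag{36}$$
By (35), $\phi$ is convex on the segment joining two successive iterates. Hence (36) holds along the whole polygonal path through the iterates.

Also by (35), a step of size $\lambda$ changes $\phi$ by at least $\lambda\theta+\lambda^2/2$. Since the change is nonpositive, $\lambda\le2|\theta|$. By (7), the decrease is then at least $\alpha\eta\lambda^2/2$. As $\phi\ge-1$, we obtain $\sum_k\lambda_k^2\le2/(\alpha\eta)$. The path traced in $k$ iterations therefore has length at most
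$$\sqrt{8(d+2)k/(\alpha\eta)}. \tag{37}$$

Suppose that an iterate has $y_0\le\frac12$. Then $|y|_\infty\le\frac12$ by (36), and so $|\theta|\ge\frac12|\nabla\phi|_1$. Define $w$ by $w_0=1$, $w_{d+1}=0$ and
$$w_j=\tfrac M4\cos(My_{j-1})\,w_{j-1}\qquad(1\le j\le d).$$
We have $\nabla\phi\cdot w=-M^{-m}$ and $|w|_\infty\le M^d$. Hence $|\theta|\ge\frac12M^{-m-d}>\varepsilon$. The path must therefore reach $y_0>\frac12$ before the tolerance is met.

Call a subarc of the path a *$j$-crossing* if the values of $y_j$ at its two ends differ by at least $\frac14$. We have just seen that the path contains a $0$-crossing. Along a $(j-1)$-crossing, with $1\le j\le d$, the quantity $My_{j-1}$ passes through at least $M/(4\pi)-1$ consecutive odd multiples of $\pi/2$. At the first times it reaches them, (36) gives alternately $y_j\ge\frac18$ and $y_j\le-\frac18$. Each $(j-1)$-crossing thus contains at least $M/(4\pi)-2\ge M/26$ non-overlapping $j$-crossings.

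By induction the path has length at least $\frac14(M/26)^d$. Comparison with (37) shows that $k$ is at least a constant multiple of $M^{2d}=(3\varepsilon)^{-2d/(m+d)}$. $\Box$

## 5. Conclusions

For data with Lipschitz second derivatives in the state, correcting the Hamiltonian direction by a reweighting lowers the iteration exponent from $2$ to $8/5$ on every compact control set, and to $3/2$ for separable problems. The uncorrected direction with Armijo steps has no exponent below $2$ that is valid for all smooth switched-mode systems. We do not know whether the term $1/(8s+2)$ can be removed for nonseparable problems. The discretization and the practical performance of the algorithm remain to be studied.
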